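# Pivoting and Growth in the Bilinear Triangular Decomposition of Positive Definite Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bilinear triangular decomposition $\Lambda=L+U+UAL$ of Dolinsky and Zuk does not exist for every pair of positive definite matrices $A,\Lambda$. We ask whether reordering the coordinates restores it, and how large the factors must be in the best order.

A suitable ordering always exists, and the growth is governed by $\tau=\|A\|\|\Lambda\|$. A deterministic $O(n^3)$ pivoting rule achieves growth at most $(en)^{(1+\tau)^2/2}$. For $\tau<8$, some ordering has growth bounded independently of $n$. For large $\tau$, there are pairs for which every ordering has growth at least $n^{\tau^{c_0}}$, with an absolute constant $c_0>0$. Without pivoting, existence is guaranteed exactly when $\tau\le8$, and the growth can be exponential in $n$ for every $\tau>0$.

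**Key words.** positive definite matrices, bilinear triangular decomposition, pivoting, growth factor, matrix paving

**MSC codes.** 15A23, 15B48, 65F05

## 1. Introduction

Given positive definite matrices $A$ and $\Lambda$, Dolinsky and Zuk [2, Section 5] seek a strictly upper triangular $U$ and a lower triangular $L$ with $\Lambda=L+U+UAL$. They prove uniqueness, give a criterion for existence, and show that it holds whenever $A$ is diagonal. Their elimination algorithm resembles LU factorization, but it has no pivoting and stops at a zero pivot. We show that a simultaneous permutation of $A$ and $\Lambda$ always removes this obstruction. In the worst case, the growth in the best order is a power of $n$, and for large $\tau=\|A\|\|\Lambda\|$ its exponent lies between two powers of $\tau$. For $\tau<8$ the dependence on $n$ disappears.

For ordinary Gaussian elimination, the study of growth goes back to Wilkinson [9], and Shah and Urschel [6] recently proved that some row permutation always gives polynomial growth. Those results do not apply here, since only simultaneous permutations preserve positive definiteness and the factors in (2.2) below are not triangular. The closest earlier result concerns the limiting case $A=0$, where the decomposition is linear. Oswald and Zhou [5, Theorem 3], following a suggestion of Kashin, used the paving theorem of Marcus, Spielman and Srivastava [4] to reorder any Hermitian matrix so that its triangular part obeys a dimension-free bound. Our theorem shows that a nonlinear counterpart holds for $\tau<8$ and fails for large $\tau$.

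The proofs rest on a formula that expresses the growth through the inverse of a product of orthogonal projections. It is reminiscent of the relation between the Kaczmarz and Gauss–Seidel methods (see [5]). The pivoting rule follows by an averaging argument of the kind used in greedy subset selection [1]. For the dimension-free bound, the matrices to be paved depend on the ordering itself, and we handle this by paving along a homotopy. The lower bound uses a tree on which zero pivots force every ordering to follow a long path, with a gain at each step.

**Outline.** Section 2 states the main theorem, proves the product formula, and treats elimination without pivoting. Section 3 gives the pivoting algorithm. Sections 4 and 5 prove the dimension-free bound and the lower bound. Section 6 lists what remains open, and Appendix A constructs the example with exponential growth.

## 2. Pivoting Theorem

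We write $\|\cdot\|$ for the Euclidean and spectral norms, and $A_K$ for the principal submatrix of $A$ on an index set $K$. Let $\mathcal P_n(\tau)$ be the set of pairs of real positive definite $n\times n$ matrices with $\|A\|\|\Lambda\|\le\tau$. As in [2], a pair is *triangularly regular* if
$$\Lambda=L+U+UAL\tag{2.1}$$
for some strictly upper triangular $U$ and lower triangular $L$. Equivalently,
$$I+A^{1/2}\Lambda A^{1/2}=(I+A^{1/2}UA^{1/2})(I+A^{1/2}LA^{1/2}).\tag{2.2}$$
The first factor has norm at most $\sqrt{1+\tau}$ (Remark 2.3), so any growth occurs in the second. We therefore define
$$\rho(A,\Lambda):=\|I+A^{1/2}LA^{1/2}\|,\qquad \rho^*(A,\Lambda):=\min_P\rho(PAP^\top,P\Lambda P^\top),$$
where $P$ ranges over permutation matrices and $\rho=\infty$ for a pair that is not regular. Note that $(\rho-1)/\|A\|\le\|L\|\le(\rho+1)\|A^{-1}\|$.

**Theorem 2.1 (Growth in the best order).**

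**(i)** *Every pair in $\mathcal P_n(\tau)$ satisfies $\rho^*(A,\Lambda)\le(en)^{(1+\tau)^2/2}$. An ordering that meets this bound, and its decomposition, can be computed in $O(n^3)$ operations.*

**(ii)** *For every $\tau<8$ there is $C(\tau)<\infty$ such that $\rho^*\le C(\tau)$ on $\mathcal P_n(\tau)$ for all $n$.*

**(iii)** *There are absolute constants $c_0,\tau_0>0$ such that, whenever $n\ge\tau\ge\tau_0$, some pair in $\mathcal P_n(\tau)$ satisfies $\rho^*(A,\Lambda)\ge n^{\tau^{c_0}}$.*

### 2.1. A product formula

Write $A=F^\top F$ and $\Lambda=G^\top G$, where $F$ and $G$ may be rectangular, with columns $a_k$ and $\ell_k$. Set
$$\Gamma_K:=\sum_{k\in K}a_k\ell_k^\top,\qquad \Phi(\Gamma):=(I+\Gamma\Gamma^\top)^{-1}\Gamma,\qquad Z^K:=(I+A_K\Lambda_K)^{-1},$$
$$\mathcal N(\Gamma):=\begin{pmatrix}I&\Gamma\\-\Gamma^\top&I\end{pmatrix}^{-1}=\begin{pmatrix}(I+\Gamma\Gamma^\top)^{-1}&-\Phi(\Gamma)\\ \Phi(\Gamma)^\top&(I+\Gamma^\top\Gamma)^{-1}\end{pmatrix}.$$
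The Woodbury identity gives, for $j,k\in K$,
$$Z^K_{jk}=\delta_{jk}-a_j^\top\Phi(\Gamma_K)\ell_k,\qquad (\Lambda_KZ^K)_{jk}=\ell_j^\top(I+\Gamma_K^\top\Gamma_K)^{-1}\ell_k.\tag{2.3}$$

We regard an ordering as removing the indices one at a time, first to last. When $k$ is removed from the current set $K$, put
$$z_k:=Z^K_{kk},\qquad w_k:=(\Lambda_KZ^K)_{kk},\qquad X_k:=I-\Phi(\Gamma_K)\ell_ka_k^\top.$$
Then $\det X_k=z_k$ and $0\le w_k\le\|\Lambda\|$. We call $z_k$ the *pivot*.

A *state* is a vector $s=(\eta,\zeta)$ with $\zeta=\Gamma_K^\top\eta$. If $z_k\ne0$, the removal sends $s$ to the state $s'=(\eta',\zeta')$ with $\eta'=X_k^{-1}\eta$ and $\zeta'=\Gamma_{K\setminus\{k\}}^\top\eta'$.

**Lemma 2.2 (Product formula).** *Remove the indices in the order $1,\dots,n$.*

**(i)** *A positive definite pair is regular if and only if every $z_k$ is nonzero. In that case $I+FLF^\top=X_n^{-1}\cdots X_1^{-1}$.*

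**(ii)** *For arbitrary $F,G$, if $z_k\neq0$ and $y_k:=a_k^\top\eta/z_k$, then*
$$s'-s=-y_k\,\mathcal N(\Gamma_K)\binom0{\ell_k},\qquad \|s'\|^2=\|s\|^2+w_ky_k^2.\tag{2.4}$$

*Proof.* **(i)** We use backward induction on $k$, with $K=\{k,\dots,n\}$ and $J=K\setminus\{k\}$. Submatrices are padded with zeros when multiplied by $F$. A solution of (2.1) on $K$ restricts to a solution on $J$. We may thus assume that $(U_J,L_J)$ is given and that $W_J:=I+FL_JF^\top$ is invertible.

The $(k,J)$ block of (2.1) is $U_{k,J}(I+A_JL_J)=\Lambda_{k,J}$. It has a unique solution, because $\det(I+A_JL_J)=\det W_J$. With this choice of $U_K$, the columns of (2.1) indexed by $J$ hold on $K$, and they give
$$(I+FU_KF^\top)W_J=I+\Gamma_K\Gamma_J^\top=(I+\Gamma_K\Gamma_K^\top)X_k.\tag{2.5}$$
If a solution on $K$ exists, then $(I+FU_KF^\top)W_K=I+\Gamma_K\Gamma_K^\top$ is invertible. Hence $W_J=W_KX_k$ and $z_k\ne0$. Conversely, if $z_k\ne0$, then (2.5) gives $\det(I+U_KA_K)\ne0$. The remaining equation $(I+U_KA_K)L_{K,k}=\Lambda_{K,k}$ is then uniquely solvable.

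**(ii)** We have $\eta'=\eta+y_k\Phi(\Gamma_K)\ell_k$ and $a_k^\top\eta'=y_k$. Therefore
$$\zeta'=\Gamma_K^\top\eta'-y_k\ell_k=\zeta-y_k(I+\Gamma_K^\top\Gamma_K)^{-1}\ell_k,$$
which is the first identity. The increment has squared norm $w_ky_k^2$. It satisfies $\Delta\eta+\Gamma_K\Delta\zeta=0$, so it is orthogonal to the graph of $\Gamma_K^\top$, which contains $s$. ∎

*Remark 2.3.* The old state is the orthogonal projection of the new one onto the graph of $\Gamma_K^\top$, so the norm of the state never decreases. The final state is $(W\eta,0)$ with $W=I+FLF^\top$. Hence $W^\top W\succeq I+F\Lambda F^\top$. This gives $\rho\ge1$ and the stated bound on the first factor of (2.2). Since $F$ is an isometry times $A^{1/2}$,
$$1/\rho(A,\Lambda)=\sigma_{\min}(X_1\cdots X_n).\tag{2.6}$$

For lower bounds we may use linearly dependent vectors $a_k,\ell_k$, including zero vectors. Indeed, the vectors $(a_k,\varepsilon e_k)$ and $(\ell_k,\varepsilon e_k)$ have positive definite Gram matrices. As $\varepsilon\to0$, their product in (2.6) tends to $(X_1\cdots X_n)\oplus I$, in each of the finitely many orderings.

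### 2.2. Elimination without pivoting

The next result shows that reordering is needed even when $\tau$ is small. The constant $8$ comes from a classical bound on Jordan products (see Strang [7]), whose short proof we include.

**Proposition 2.4 (The given order).**

**(i)** *For $n\ge2$, every pair in $\mathcal P_n(\tau)$ is regular if and only if $\tau\le8$. For $\tau<8$, every $K$ and $k\in K$ satisfy $Z^K_{kk}\ge\mu:=(1-\tau/8)/81$.*

**(ii)** *For every $\tau>0$ there is $c(\tau)>0$ such that, for all large $n$, some pair in $\mathcal P_n(\tau)$ has $\rho(A,\Lambda)\ge e^{c(\tau)n}$.*

*Proof.* Part (ii) is proved in Appendix A. For (i), let $P=A_K/\|A\|$ and $Q=\Lambda_K/\|\Lambda\|$. Then
$$PQ+QP+\tfrac14I=(P+Q-\tfrac12I)^2+(P-P^2)+(Q-Q^2)\succ0.$$
The inequality is strict because a vector annihilated by the last two terms is fixed by both $P$ and $Q$. If $\tau\le8$, the vector $x=Z^Ke_k$ has $\|x\|\ge1/9$, and
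$$Z^K_{kk}=x^\top(I+A_K\Lambda_K)x>(1-\tau/8)\|x\|^2.$$
Lemma 2.2 gives regularity.

Conversely, take
$$A=t\begin{pmatrix}3/4+\varepsilon&\sqrt3/4\\ \sqrt3/4&1/4+\varepsilon\end{pmatrix},\qquad t^{-2}=\tfrac3{16}-(\tfrac14+\varepsilon)^2,$$
and obtain $\Lambda$ by changing the sign of the off-diagonal entries. Then $(I+A\Lambda)_{22}=0$, so $z_1=0$, while $\|A\|\|\Lambda\|=t^2(1+\varepsilon)^2\to8$ as $\varepsilon\downarrow0$. Direct sums with the identity cover $n>2$. ∎

## 3. Algorithm and Complexity

All candidate pivots can be read from one inverse:
$$\mathcal M_K:=\begin{pmatrix}I&A_K\\-\Lambda_K&I\end{pmatrix},\qquad \mathcal M_K^{-1}=\begin{pmatrix}Z^K&-Z^KA_K\\ \Lambda_KZ^K&(Z^K)^\top\end{pmatrix}.\tag{3.1}$$
Exchanging the block rows of $\mathcal M_K$ gives a quasidefinite matrix in the sense of [8]. We view $\mathcal M_K$ as a $|K|\times|K|$ array of $2\times2$ blocks. Then $\mathcal M_{K\setminus\{k\}}^{-1}$ is the Schur complement of the $(k,k)$ block in $\mathcal M_K^{-1}$.

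**Algorithm 3.1** (Least-growth pivoting).

*Input:* positive definite $A,\Lambda$. *Output:* an ordering and its decomposition.

1. Factor $A=F^\top F$ by Cholesky. Set $K\leftarrow\{1,\dots,n\}$ and $Y_j\leftarrow a_j^\top$, and form $\mathcal M_K^{-1}$.
2. While $K\ne\emptyset$:
   - Read $z_j=Z^K_{jj}$ and $w_j=(\Lambda_KZ^K)_{jj}$ from $\mathcal M_K^{-1}$.
   - Among the $k\in K$ with $z_k\ne0$, choose one minimizing $w_k\|Y_k\|^2/z_k^2$, and place it next in the ordering.
   - Set $Y_j\leftarrow Y_j-(Z^K_{jk}/z_k)Y_k$ for $j\in K\setminus\{k\}$.
   - Remove $k$ from $K$ and update $\mathcal M_K^{-1}$.
3. Apply the elimination algorithm of [2] to the reordered pair.

*Proof of Theorem 2.1(i).* Each pass through the loop costs $O(n^2)$. The last step costs $O(n^3)$ for a regular pair [2, Section 5]. It remains to show that a nonzero pivot is always available and to bound the growth.

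Follow the $n$ states that start from $\eta=e_1,\dots,e_n$. Let $H$ have their current $\eta$-components as columns, and let $\mathcal E$ be the sum of their squared norms. Initially $\mathcal E\le n(1+\tau)$. By (2.3) and (2.4), the algorithm maintains $Y_j=a_j^\top H$, and removing $k$ increases $\mathcal E$ by $w_k\|Y_k\|^2/z_k^2$.

Put $T=(I+\Lambda_K^{1/2}A_K\Lambda_K^{1/2})^{-1}$. Then
$$\sum_{j\in K}z_j=\operatorname{tr}T\ge\frac{|K|}{1+\tau},\qquad \sum_{j\in K}w_j=\operatorname{tr}(\Lambda_KT)\le\|\Lambda\|\operatorname{tr}T.$$
In particular, some $z_j$ is nonzero. All $w_j$ are positive, and Cauchy–Schwarz gives
$$\sum_j\frac{z_j^2}{w_j}\ge\frac{(\sum_jz_j)^2}{\sum_jw_j}\ge\frac{|K|}{(1+\tau)\|\Lambda\|}.$$
Since $\sum_j\|Y_j\|^2\le\|A\|\mathcal E$, the chosen increment is at most
$$\frac{\sum_j\|Y_j\|^2}{\sum_jz_j^2/w_j}\le\frac{\tau(1+\tau)}{|K|}\,\mathcal E.$$
By Lemma 2.2 the reordered pair is regular, and
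$$\rho^2\le n(1+\tau)\prod_{j=1}^n\Big(1+\frac{\tau(1+\tau)}j\Big)\le(en)^{1+\tau}(en)^{\tau(1+\tau)}.\qquad∎$$

*Example 3.1.* The nonregular pair in [2] is $A=\left(\begin{smallmatrix}2&-1\\-1&1\end{smallmatrix}\right)$, $\Lambda=\left(\begin{smallmatrix}5&2\\2&1\end{smallmatrix}\right)$. Here $(I+A\Lambda)^{-1}$ has diagonal $(0,1)$, so the algorithm exchanges the two indices. It returns $U=\left(\begin{smallmatrix}0&2/11\\0&0\end{smallmatrix}\right)$ and $L=\left(\begin{smallmatrix}1/3&0\\2&5\end{smallmatrix}\right)$.

## 4. A Dimension-Free Ordering

**Theorem 4.1 (Paving [4]).** *For each $\delta>0$ there is an integer $p(\delta)$ such that the index set of any Hermitian matrix $T$ with zero diagonal can be partitioned into at most $p(\delta)$ sets $B$ with $\|T_B\|\le\delta\|T\|$.*

For an array $S$ of $2\times2$ blocks, let $\operatorname{off}S$ be $S$ with its diagonal blocks set to zero. It consists of four scalar matrices with zero diagonal. Apply Theorem 4.1 with $\delta=1/32$ to their Hermitian and skew-Hermitian parts, and take a common refinement. This gives a partition into at most $p$ sets $B$, with $p\ge2$ an absolute constant, such that
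$$\|\operatorname{off}S_B\|\le\tfrac14\|\operatorname{off}S\|.\tag{4.1}$$
We may assume that there are at least two sets unless there is only one index.

*Proof of Theorem 2.1(ii).* Multiplying $A$ and dividing $\Lambda$ by the same scalar does not change $\rho$, so assume $\|A\|=\|\Lambda\|<3$. For $B\subset K$, put $S(B,K):=(\mathcal M_K^{-1})_B$. Then
$$\|\mathcal M_K\|\le4,\qquad\|\mathcal M_K^{-1}\|\le6,\qquad\|S(B,K)^{-1}\|\le100.\tag{4.2}$$
For the second bound, (2.3) and $\|\Phi\|\le\frac12$ give $\|Z^K\|\le\frac52$, and the off-diagonal blocks of the inverse in (3.1) have norm at most $3$. For the third, $S(B,K)^{-1}$ is the Schur complement of $\mathcal M_{K\setminus B}$ in $\mathcal M_K$. These bounds also hold for $(tA,t\Lambda)$ with $0\le t\le1$.

In an ordered partition of the indices, the *tail* of a part is its union with all later parts. Call the partition *$\varepsilon$-paved* if $\|\operatorname{off}S(B,K)\|\le\varepsilon$ for each part $B$ with tail $K$. Throughout, $\varepsilon\le1/800$.

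*Step 1: Refinement halves $\varepsilon$.* Let $B$ be a part of an $\varepsilon$-paved partition, with tail $K$, and let $S=S(B,K)$. Split $B$ into $B_1,B_2,\dots$ according to (4.1). For $E=B_1\cup\dots\cup B_{j-1}$,
$$S^{(j)}:=S(B\setminus E,K\setminus E)=S_{B\setminus E}-S_{B\setminus E,E}\,S_E^{-1}\,S_{E,B\setminus E}.\tag{4.3}$$
The last term has norm at most $100\varepsilon^2\le\varepsilon/8$. Hence $\|\operatorname{off}S^{(j)}_{B_j}\|\le\varepsilon/4+\varepsilon/4$. Refining every part in this way gives an $\varepsilon/2$-paved partition.

*Step 2: An $\varepsilon$-paved partition with boundedly many parts.* Move from $t=0$ to $t=1$ along $(tA,t\Lambda)$. At $t=0$ the trivial partition is $0$-paved. By (4.2), the derivative of each $\operatorname{off}S(B,K)$ has norm at most $2\cdot6^2\cdot3=216$. So an $\varepsilon/2$-paved partition remains $\varepsilon$-paved while $t$ increases by $\varepsilon/432$, after which we apply Step 1. At $t=1$ we obtain an $\varepsilon$-paved partition $\Pi_0$ with at most $r:=p^{\lceil432/\varepsilon\rceil}$ parts.

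*Step 3: The ordering.* Repeating Step 1, as in the recursion of [5], gives $2^{-i}\varepsilon$-paved partitions $\Pi_i$ that eventually consist of singletons. Relabel the indices in the resulting order, and put $K_k=\{k,\dots,n\}$.

For a part $B$ of $\Pi_i$ with tail $K$, block elimination gives $S(B,K)=\mathcal L_B\,\mathcal U_B$, where $\mathcal U_B$ is block unit upper triangular and $\mathcal L_B$ is block lower triangular, with
$$(\mathcal L_B)_{jk}=(\mathcal M_{K_k}^{-1})_{jk}\qquad(j,k\in B,\ j\ge k).$$
Let $B_j$ be the parts of $\Pi_{i+1}$ inside $B$. The corresponding diagonal blocks of $\mathcal L_B$ are the $\mathcal L_{B_j}$. With $E'=B_{j+1}\cup B_{j+2}\cup\cdots$, the block beneath $\mathcal L_{B_j}$ is
$$S^{(j)}_{E',B_j}\,\mathcal U_{B_j}^{-1}=S^{(j)}_{E',B_j}\big(S^{(j)}_{B_j}\big)^{-1}\mathcal L_{B_j}.$$
By (4.2) and (4.3), its norm is at most $200\cdot2^{-i}\varepsilon\,\|\mathcal L_{B_j}\|$. Thus $\nu_i:=\max_{B\in\Pi_i}\|\operatorname{off}\mathcal L_B\|$ satisfies
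$$6+\nu_i\le(6+\nu_{i+1})(1+200p\,2^{-i}\varepsilon).$$
Since $\nu_i$ is eventually zero, $\nu_0\le6(e^{400p\varepsilon}-1)$. Choose $\varepsilon=\varepsilon(\tau)$ so that this bound is at most $\mu/2$, with $\mu$ from Proposition 2.4.

*Step 4: Growth across one part.* Let $(\eta,\zeta)$ be the state just before a part $B$ of $\Pi_0$ is removed. By (2.3) and (2.4),
$$\sum_{k\in B,\ k\le j}Z^{K_k}_{jk}\,y_k=a_j^\top\eta\qquad(j\in B).$$
The coefficient matrix consists of the upper left entries of the blocks of $\mathcal L_B$. Its diagonal entries are at least $\mu$, and its off-diagonal part has norm at most $\mu/2$. Hence $\sum_{k\in B}y_k^2\le4\|A\|\|\eta\|^2/\mu^2$. By (2.4), removing $B$ multiplies the squared norm of the state by at most $1+4\tau/\mu^2$. Therefore $\rho^2\le(1+\tau)(1+4\tau/\mu^2)^r$. ∎

## 5. A Lower Bound for All Orderings

### 5.1. The construction

Fix integers $m\ge3$, $h\ge1$ and a real number $g>0$. A *segment* is a chain of $m$ *sites*, each the only child of the preceding one. Arrange $2^h-1$ segments in a complete binary tree with $h$ levels: above the bottom level, the last site of a segment has two children, the first sites of two segments. Add one more segment, the *cycle*, whose last site has as children its own first site and the top site of the tree. Every site $c$ now has a parent $\bar c$ and $d_c\in\{0,1,2\}$ children.

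For $d=1,2$, put
$$\varphi_d=\frac g{1+dg^2},\qquad\varepsilon_d=1-\frac{dg\varphi_d}2\in(\tfrac12,1).$$
Give the $j$th site of each segment the label $f=(m+j-2)\varepsilon_1+\varepsilon_2$. Then $m/2\le f_c\le2m$, and $f_c=(f_v+\varepsilon_{d_v})/d_v$ for $v=\bar c$. Define
$$\alpha_c=-\frac{f_c}{\varphi_{d_v}},\qquad\beta_c=\frac{1+f_c}{d_c\varphi_{d_c}},$$
with $\beta_c=0$ for a leaf. These numbers satisfy
$$\alpha_c+\beta_v=g/2,\qquad \alpha_c\varphi_{d_v}+d_c\beta_c\varphi_{d_c}=1,\tag{5.1}$$
the second identity holding when $c$ is not a leaf.

Each site carries two indices $(c,\sigma)$, $\sigma=\pm1$. For a large number $R$, their vectors are
$$a_{c,\sigma}=\alpha_ce_{\bar c}+\sigma Re_c,\qquad\ell_{c,\sigma}=e_c+\sigma\frac{\beta_c}R\sum_{\bar b=c}e_b.$$
There are $2m2^h$ indices. The terms odd in $\sigma$ cancel in $FF^\top$ and $GG^\top$, so
$$\|A\|\|\Lambda\|\le(2R^2+4\max\alpha_c^2)(2+4\max\beta_c^2/R^2).\tag{5.2}$$

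During a sequence of removals, let $n_c$ be the number of indices remaining at $c$, and let $\sigma_c$ be the sum of their signs. Call $c$ *full*, *half* or *empty* when $n_c=2$, $1$ or $0$. The only possibly nonzero entries of $\Gamma=\Gamma_K$ are, for $v=\bar c$ and $\bar b=c$,
$$\Gamma_{vc}=\alpha_cn_c+\beta_vn_v,\qquad\Gamma_{cc}=\sigma_cR,\qquad\Gamma_{vb}=\sigma_c\alpha_c\beta_c/R.\tag{5.3}$$

The *cell* of $v$ consists of the state coordinates $\eta_v$ and $\zeta_c$ with $\bar c=v$. It is *untouched* if $v$ and its children are full. The vectors of site $c$ are supported in the cells of $\bar c$ and $c$. By (5.3), $\Gamma$ couples these two cells only when $c$ is half, and there are no other couplings between cells. In particular, if a site $c$ of the tree is not half, then $\mathcal N(\Gamma)$ *splits at $c$*: it does not couple the cells of the subtree of $c$ with the other cells.

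### 5.2. Proof of Theorem 2.1(iii)

The number $g$ is an absolute constant, fixed in Step 3. We take $m$ large and $R=m^{C_0}$, where $C_0\ge2$ is a large absolute constant. In this proof, $O(x)$ denotes a quantity bounded by $m^Cx$, with $C$ absolute and independent of $C_0$. Inside $O(\cdot)$, vectors are measured in the $\ell^1$ norm and matrices in the induced norm.

Fix any ordering with no zero pivot.

*Step 1: The ordering contains a path from a leaf to the top.* Suppose that $c$ is not a leaf and that the cells of $v=\bar c$ and $c$ are both untouched. Each is then decoupled from all other cells, and its block of $\Gamma$ is a row with all entries equal to $g$. By (2.3) and (5.1), either index at $c$ would have pivot
$$1-\alpha_c\varphi_{d_v}-d_c\beta_c\varphi_{d_c}=0.$$
So no removal occurs in this situation.

The first removal that touches a cell of the cycle must therefore occur at the top site $v_1$ of the tree. The cell of $v_1$ must have been touched earlier, by a child. Let $v_2$ be the child that first did so, and repeat the argument. We obtain a path $v_1,\dots,v_N$ down to a leaf, with $N=mh$. The times $t_i$ of the first removals at the sites $v_i$ satisfy $t_N<\dots<t_1$, and the cell of $v_i$ is untouched just before $t_{i+1}$.

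*Step 2: The leading effect of one removal.* For a site $v$, let $\gamma_c=\Gamma_{vc}$ for each child $c$ that is not half, and $\gamma_c=0$ for each half child. Put
$$D=1+\sum_{\bar c=v}\gamma_c^2,\qquad\phi_c=\frac{\gamma_c}D,\qquad\psi_v=\frac1D\binom{e_v}{\sum_{\bar c=v}\gamma_ce_c}.$$
If $v$ is half, set $\phi_c=0$ and $\psi_v=0$ instead. We claim that $\Phi(\Gamma)_{vc}=\phi_c+O(1/R)$, and that, for $c$ not half,
$$\mathcal N(\Gamma)\binom{e_v}0=\psi_v+O(1/R),\qquad\mathcal N(\Gamma)\binom0{e_c}=\binom0{e_c}-\gamma_c\psi_v+O(1/R).\tag{5.4}$$

To see this, separate the coordinates $\eta_u,\zeta_u$ of the half sites $u$ from the rest. The matrix $\mathcal N(\Gamma)^{-1}$ has boundedly many nonzero entries in each column. Its block on the first group is $R$ times a signed permutation plus $O(1)$, so that block has inverse $O(1/R)$. The off-diagonal blocks are $O(1)$. Up to $O(1/R)$, the remaining block is a direct sum over cells of matrices of order at most three. Each of these is the identity plus a skew-symmetric matrix, and so has a bounded inverse. By block inversion, $\mathcal N(\Gamma)$ is within $O(1/R)$ of the direct sum of these inverses, padded with zeros. This proves the claim.

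Now consider the removal of an index with vectors $a,\ell$ at a site $c$ of the tree, and let $v=\bar c$.

For the *first* removal at $c$, evaluate all quantities before the removal. Since $\mathcal N(\Gamma)$ splits at $c$, the terms odd in $\sigma$ vanish exactly in $a^\top\Phi(\Gamma)\ell$. Thus the pivot is $z=z^0+O(1/R)$, and (2.4) gives
$$z^0:=1-\alpha_c\phi_c-\beta_c\sum_{\bar b=c}\phi_b,\qquad s'-s=\frac{a^\top\eta}z\left[\gamma_c\psi_v-\binom0{e_c}+O(1/R)\right].\tag{5.5}$$

For the *second* removal, evaluate $\gamma,\phi,\psi$ at $\Gamma'=\Gamma-a\ell^\top$, for which $\mathcal N(\Gamma')$ splits at $c$. Put $x=\ell^\top\Delta\zeta$ and $r=a^\top\eta$. The relations $\Delta\eta+\Gamma\Delta\zeta=0$ and $\zeta=\Gamma'^\top\eta+r\ell$ give
$$s'-s=-\mathcal N(\Gamma')\binom{xa}{r\ell},\qquad r=\zeta_c-\gamma_c\eta_v+O(1/R)|\eta_{\bar v}|.$$
Pairing the second component of $s'-s$ with $\ell$ yields
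$$\big(\pi^0+O(1/R)\big)x=-\big(1-\gamma_c\phi_c+O(1/R)\big)r,\qquad\pi^0:=1+\alpha_c\phi_c+\beta_c\sum_{\bar b=c}\phi_b.$$
Provided $1/\pi^0=O(1)$, the increment outside the subtree of $c$ is therefore
$$s'-s=r\left[\Big(\gamma_c+\frac{\alpha_c(1-\gamma_c\phi_c)}{\pi^0}\Big)\psi_v-\binom0{e_c}+O(1/R)\right].\tag{5.6}$$

Drop all $O(1/R)$ terms, and in (5.5) take $\eta_c=0$, so that $a^\top\eta=\alpha_c\eta_v$. Both updates then become linear maps of the cell of $v$ alone. We call them the *leading maps*.

*Step 3: The leading coefficients do not vanish.* We need lower bounds on the moduli of three kinds of quantities:

- $\pi^0$, when $v$ is full or half.
- $z^0$, when $v$ is half, or when $v$ is full and $c$ has a sibling that is not full.
- The *transfer coefficients* $\kappa$. To define them, start with the untouched cell of $v$, make a first removal at a child $c_1$, and let $q=g\psi_v-\binom0{e_{c_1}}$ be the leading vector in (5.5). Keeping $v$ full, apply to $q$ the leading maps of any sequence of further removals at children of $v$. The sequence may be empty, and the grandchildren may be in any configuration at each step. Then $\kappa$ is the resulting $\eta_v$-coordinate.

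Siblings have the same label and the same number of children. Also $\beta_v=g/2-\alpha_c$, and $\alpha_b=g/2-\beta_c$ for $\bar b=c$. So these quantities belong to a finite list of rational functions of $(f,g)$, with $f=f_c$, and the list does not depend on $m$ or $h$. We show that none is identically zero by evaluating at the complex point
$$f=-1,\qquad g^2=-2/(2d_v-1).$$

At this point $\beta_c=\beta_v=0$ and $\alpha_c=\alpha_b=g/2$. Every $\gamma$ in the cells of $v$ and $c$ equals $g$ for a full child and $0$ otherwise. The denominators $D\in\{1,1+g^2,1+2g^2\}$ are nonzero. We find $\pi^0=1$. We also find $z^0=1$ if $v$ is half, and $z^0=2$ in the other listed case.

For $\kappa$, use the coordinates $(g\eta_v,\zeta_{c_1},\zeta_{c_2})$. If $d_v=1$, then $q=(2,1)$, and the second removal at $c_1$ gives $(1,0)$. If $d_v=2$, then $q=(2,1,2)$, and a second removal at $c_1$ while $c_2$ is full gives $(1,0,1)$. The first removal at $c_2$ adds $\frac14g\eta_v\cdot(-2,0,-3)$, so
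$$(2,1,2)\mapsto(1,1,\tfrac12),\qquad(1,0,1)\mapsto(\tfrac12,0,\tfrac14).$$
After that, a second removal at $c_j$ subtracts $\zeta_{c_j}/3$ from the first coordinate, sets $\zeta_{c_j}$ to zero, and changes nothing else. The first coordinate is therefore always at least $5/12$.

Fix $g>0$ such that every function in the list remains a nonzero rational function of $f$. For $m$ large and $m/2\le f\le2m$, each function and its reciprocal are then $O(1)$. In particular, the leading maps in the listed cases are $O(1)$.

*Step 4: Growth along the path.* Start from $\eta=e_{v_N}$. Row $v_N$ of $\Gamma$ is zero while $v_N$ is full, so the state is $(e_{v_N},0)$ until $t_N$. By splitting, the state is supported in the subtree of $v_i$ until $t_i$. For the same reason, it vanishes on the subtree of any full site of the tree that is off the path.

Call a cell *dead* if its site or an ancestor of its site is empty, and *live* otherwise. Let $\hat s$ be the restriction of the state to the live cells, and let $\theta_i$ be the value of $\eta_{v_i}$ just before $t_i$. We prove by downward induction that, just before $t_i$,
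$$\|\hat s\|_1\le\sqrt R\,|\theta_i|,\qquad|\theta_i|\ge4^{N-i}.\tag{5.7}$$

This holds for $i=N$. Assume it for $i+1$, and put $v=v_i$. At time $t_{i+1}$ we have $a^\top\eta=\pm R\theta_{i+1}$ and $0<|z|=O(1)$. So $y=a^\top\eta/z$ satisfies $R|\theta_{i+1}|=O(|y|)$. By (5.5) and (5.7), just after this removal,
$$\hat s=y\big(q+O(R^{-1/2})\big).\tag{5.8}$$

Consider a removal strictly between $t_{i+1}$ and $t_i$, at a site $c$ with parent $u$. There are three cases.

- If the cell of $u$ is dead, splitting at an empty site shows that $\hat s$ is unchanged.
- If $u$ is outside the subtree of $v$, or if $u\ne v$ is full, then $a^\top\eta=0$ and the state is unchanged.
- Otherwise $u=v$, or $u$ is a half site below $v$ with a live cell. In a first removal, $c$ is off the path, so $\eta_c=0$. If also $u=v$, then the sibling $v_{i+1}$ of $c$ is not full. Hence Step 3 applies to both kinds of removal.

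Write $s_u$ for the part of the state in the cell of $u$. In the third case, the removal applies a leading map to $s_u$. It also adds, on the cells that remain live, an error of norm $O(1/R)(\|s_u\|_1+\|s_{\bar u}\|_1)$.

Let $M_u$ be the maximum of $\|s_u\|_1$ over the part of this time interval in which the cell of $u$ is live, and let $M=\sum_uM_u$. Each site has at most two children, and at most four removals occur at them. The errors therefore have total norm $O(M/R)$, and at most four leading maps act on each cell. Thus $M_u$ is at most $O(1)$ times the initial norm of $s_u$ plus $O(1)$ times the errors that land in that cell. Summing over $u$ and using (5.8),
$$M=O(|y|)+O(M/R).$$
For $C_0$ large this gives $M=O(|y|)$, uniformly in the size of the tree.

The errors reaching the cell of $v$ are now $O(|y|/R)$. Hence
$$\theta_i=y\big(\kappa+O(R^{-1/2})\big)$$
for one of the transfer coefficients $\kappa$, and Step 3 gives $|y|=O(|\theta_i|)$. It follows that $\|\hat s\|_1\le M=O(|\theta_i|)$ and $R|\theta_{i+1}|=O(|\theta_i|)$. The implied constants do not depend on $i$, since only (5.7) was carried over. For $C_0$ large, this proves (5.7).

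*Step 5: Choice of parameters.* The norm of the state never decreases, so (5.7) gives $\sigma_{\min}(X_1\cdots X_n)\le4^{1-mh}$ in the chosen ordering. The same bound is trivial for an ordering with a zero pivot. By (5.2), $\|A\|\|\Lambda\|\le5R^2$ for large $m$.

Given $n\ge\tau\ge\tau_0$, take the largest $m$ with $6m^{2C_0}\le\tau$ and the largest $h$ with $2m2^h\le n$. Then $2^h>n/(4m)\ge\sqrt n$. Add zero vectors to reach $n$ indices, and perturb as in Remark 2.3. We obtain a pair in $\mathcal P_n(\tau)$ with
$$\rho^*\ge4^{mh}/8\ge n^{m-1}.$$
For $\tau_0$ large, $m-1\ge\tau^{c_0}$ with $c_0=1/(4C_0)$. ∎

## 6. Conclusion

Every positive definite pair has a bilinear triangular decomposition after reordering. An ordering with polynomial growth can be found at the same order of cost as the decomposition itself. For large $\tau$, no pivoting strategy avoids polynomial growth, and its degree must increase at least like a power of $\tau$.

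Three questions remain open. Theorem 2.1 shows that there is a finite critical value $\tau^*\ge8$ below which $\rho^*$ is bounded independently of $n$ and above which it is not, but we do not know whether $\tau^*=8$. The exact power of $\tau$ in the exponent, between $c_0$ and $2$, is undetermined. Finally, the ordering in Section 4 comes from an existence theorem, and we have no efficient way to find it.

## Appendix A. Exponential growth in the given order

*Proof of Proposition 2.4(ii).* We use the classical logarithmic growth of triangular truncation [3] to rotate a vector by a right angle, with a small gain, at small cost in $\|A\|\|\Lambda\|$.

*Step 1 (a small rotation).* Let $N=4p$ and $\omega=e^{2\pi i/N}$. Let $G_0$ be the real orthogonal projection onto the Fourier modes $(\omega^{jk})_k$ with $|j|<p$. Let $F_0$ have the two orthonormal rows $\sqrt2\operatorname{Re}x$ and $\sqrt2\operatorname{Im}x$, where $x_k=\omega^{pk}/\sqrt N$. Then $F_0G_0=0$.

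Let $T$ be the lower triangular part of $G_0$, including the diagonal. For $F=\sqrt\delta F_0$ and $G=G_0$, as $\delta\to0$,
$$X_N^{-1}\cdots X_1^{-1}=I+\delta\Omega+O(\delta^2),\qquad\Omega=F_0TF_0^\top.$$
Since $T+T^\top=G_0+\frac{2p-1}NI$, the symmetric part of $\Omega$ is $\sigma I$, with $\sigma=(2p-1)/(2N)>0$. Moreover,
$$x^*Tx=\frac1{N^2}\sum_{|j|<p}\sum_{d=0}^{N-1}(N-d)\,\omega^{(j-p)d}=\frac1{2N}\sum_{j=1}^{2p-1}\Big(1-i\cot\frac{\pi j}N\Big).$$
The off-diagonal entries of $\Omega$ are therefore $\pm\theta$, where $\theta=|\operatorname{Im}x^*Tx|\to\infty$ as $p\to\infty$. Fix $p$ so that $t:=\pi/(2\theta)$ satisfies $2t<\tau$.

*Step 2 (a right angle).* Concatenate $M$ copies of this system with $\delta=t/M$. Keep all the $a_k$ in the same plane, and put the $\ell_k$ of different copies in orthogonal spaces. A complete copy contributes zero to $\Gamma_K$, so the products of the copies multiply. Their total product $W$ tends to $e^{t\Omega}$ as $M\to\infty$, and $e^{t\Omega}$ is $e^{t\sigma}$ times a rotation by a right angle. Fix $M$ so that $|W_{21}|>1$.

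*Step 3 (repetition).* Concatenate $r$ such systems, again with orthogonal spaces for the $\ell_k$. Place the $a_k$ of the $j$th system in $\operatorname{span}(e_j,e_{j+1})\subset\mathbb R^{r+1}$. Then $\|\Lambda\|=1$ and $\|A\|=\|FF^\top\|\le2t<\tau$. The $(r+1,1)$ entry of the total product is $W_{21}^{\,r}$, and there are $rMN$ indices, where $M$ and $N$ depend only on $\tau$. Take $r=\lfloor n/(MN)\rfloor$, add zero vectors, and apply Remark 2.3. ∎
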